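# Kernel Smoothness Sets the Readout Horizon of Pooled Random Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How long can the activity of a recurrent network be averaged before a linear readout of the average loses the network's state? We answer this question for noise-driven linear Ginibre networks with stability gap $\varepsilon$, letting width tend to infinity first. If the Fourier transform of the pooling kernel decays like $|u|^{-m}$, prediction becomes impossible at window length $T=\varepsilon^{-\beta(m)}$, and this scale is sharp. The exponent $\beta$ is explicit and has infinitely many corners. They come from a cascade of time scales $T^{2/3},T^{8/9},T^{26/27},\dots$ inside the optimal readout.

For a range of kernels that includes boxcar, exponential and Hann pooling, we obtain the limiting risk across the transition. An exponential average retains almost the entire state for windows shorter than $\varepsilon^{-2}$, the square of the slowest relaxation time. In the intermediate observation window, the ratio of boxcar to exponential risk diverges. Kernels with arbitrarily close covariance laws and mean sample ages can have limiting normalized errors zero and one.

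## 1 Introduction

A readout of a recurrent network often receives a time average of the activity and must report the present or a future state. Anonymous (2026) studied this situation in a linear random network with stability gap $\varepsilon$ and pooling scale $T$. In the intermediate window

$$T\sqrt\varepsilon\to\infty,\qquad T\varepsilon\to0,$$

that paper finds the limit $Y_h$ of the variance-weighted spectrum of the pooled features. It then asks whether the kernel $h$ affects prediction of a shared future state. Its evidence on this question is numerical: exponential pooling beats a matched boxcar, and most of the difference is attributed to recency.

The prediction problem needs more than a spectral law. The variance of the pooled features sits at frequencies of order $1/T$. The variance of the state sits at frequencies of order $\sqrt\varepsilon$, far into the kernel's stop band. A successful readout must use directions that carry a vanishing share of the feature variance, while cancelling the much stronger pass band.

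We determine when this is possible. The results are as follows.

1. We find the sharp readout horizon $\varepsilon^{-\beta(m)}$ for every decay order $m\ge1$ (Theorem 1).
2. For $m<7/2$, apart from one resonant case, we compute the limiting risk at the horizon (Theorem 2).
3. We prove that exponential pooling beats boxcar pooling by a factor of order at least $T^{1/4}/\sqrt{\log T}$ throughout the intermediate window (Theorem 3).
4. We show that the limiting risk is not a continuous function of the covariance law and the mean sample age (Corollary 1).

All statements concern the optimal population readout, in the same order of limits as Anonymous (2026). They hold for real and complex Ginibre matrices.

## 2 Shared-target readout risk

Let $c$ be a standard circular element with trace $\tau$. The network and its pooled features are

$$dx_t=-Ax_t\,dt+dB_t,\qquad A=1-gc,\qquad \varepsilon=1-g^2,\tag{1}$$

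$$z=\int T^{-1/2}h(s/T)\,x_{-s}\,ds.\tag{2}$$

Here $0<g<1$, the process is stationary, and $h\in L^1\cap L^2$ is real with $\|h\|_2=1$. The variable $s$ is the age of a sample.

The target is $x_{t_0}$ for a fixed $t_0\ge0$. Put $\Sigma=\operatorname{Cov}(x_0)$, $C=\operatorname{Cov}(z)$ and $K=\operatorname{Cov}(z,x_{t_0})$. The risk of the best linear readout and its normalized mean-squared error are

$$\mathcal R=\tau(\Sigma-K^*C^{-1}K),\qquad \mathrm{NMSE}=\frac{\mathcal R}{\tau(\Sigma)}=2\sqrt\varepsilon\,\mathcal R.\tag{3}$$

At fixed $(\varepsilon,T)$, these are the almost sure limits of the same quantities for $N\times N$ Ginibre networks (Appendix A). The case $t_0=1$ is the population task simulated by Anonymous (2026).

Write $\widehat h(u)=\int h(s)e^{-ius}ds$. We say that $h$ has **order** $m\ge1$ if, as $u\to+\infty$,

$$\widehat h(u)=u^{-m}\{P(u)+o(1)\},\qquad P(u)=\sum_{t\in F}\alpha_te^{-iut},\tag{4}$$

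where $F$ is finite and nonempty and each $\alpha_t\neq0$. The set $F$ lists the ages at which $h$ is least smooth. A jump has order one and a corner has order two. The gamma kernel $h\propto s^{m-1}e^{-s}$, $s>0$, has order $m$ and $F=\{0\}$. We write $\|\alpha\|^2=\sum_t|\alpha_t|^2$, and set $\alpha_0=0$ if $0\notin F$.

## 3 A pooling-kernel risk law

Define

$$\beta(m)=\min_j\ \frac{m+1-j}{2(m-j)-3^{-j}},\tag{5}$$

where $j$ ranges over the nonnegative integers that make the denominator positive.

**Theorem 1 (Readout horizon).** *Let $h$ have order $m\ge1$, and let $\varepsilon\to0$ with $T\sqrt\varepsilon\to\infty$.*

*(a) If $T\varepsilon^{\beta(m)}\to\infty$, then $\mathrm{NMSE}\to1$. This part needs only $|\widehat h(u)|=O(|u|^{-m})$.*

*(b) If $T\varepsilon^{\beta(m)}\to0$, and either $T\varepsilon\to0$ or $F=\{0\}$, then $\mathrm{NMSE}\to0$.*

*Both conclusions also hold for population ridge regression with any fixed penalty.*

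The side condition in (b) is automatic in the intermediate window, and also whenever $m\ge2$.

Comparing consecutive terms in Eq. (5) shows that the minimizer changes from $j-1$ to $j$ at $m=3^j+j-\frac12$. Thus $\beta$ has corners at

$$m=\tfrac72,\ \tfrac{21}2,\ \tfrac{59}2,\dots,\qquad\text{where}\qquad \beta=\tfrac34,\ \tfrac9{16},\ \tfrac{27}{52},\dots$$

These values decrease to $1/2$, the lower boundary of the intermediate window.

Table 1: **Readout horizons of standard kernels.** Dilation does not change the order, so the entries are unaffected by matching participation dimensions.

| kernel | order $m$ | $\beta(m)$ | limiting NMSE at $T=\varepsilon^{-3/4}$ |
|---|---|---|---|
| exponential, boxcar | 1 | 2 | 0 |
| triangular | 2 | 1 | 0 |
| Hann | 3 | 4/5 | 0 |
| Parzen (cubic spline) | 4 | 12/17 | 1 |
| Gaussian | $m\to\infty$ | 1/2 | 1 |

Before the first corner we can describe the transition itself. Let

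$$\mathcal W_m(s)=\frac2\pi\int_{\mathbb R}\frac{dv}{1+v^2+\sqrt{(1+v^2)^2+2s|v|^{2-2m}}},\tag{6}$$

and let $\operatorname{Av}_u$ denote the long-run mean of an almost periodic function of $u$.

**Theorem 2 (Risk at the horizon).** *Let $h$ have order $1\le m<7/2$, and let $\varepsilon\to0$ with $T^{1-2m}\varepsilon^{-m-1}\to\vartheta\in(0,\infty)$. If $m>2$ or $F=\{0\}$, then*

$$\mathrm{NMSE}\to\operatorname{Av}_u\mathcal W_m\big(\vartheta|P(u)|^2\big).\tag{7}$$

*If $m<2$, then*

$$1-\mathrm{NMSE}\to\frac{|\alpha_0|^2}{\|\alpha\|^2}\big\{1-\mathcal W_m(\vartheta\|\alpha\|^2)\big\}.\tag{8}$$

**Averaging past the relaxation time.** Take $T=1/(\vartheta\varepsilon^2)$. The exponential kernel $\sqrt2e^{-s}$ has limiting error $\mathcal W_1(2\vartheta)$. The unit boxcar explains exactly half as much variance, because only one of its two jumps is at the present.

The scale $\varepsilon^{-2}$ is an effect of non-normality. For a normal drift and $t_0=0$, a mode with decay rate $\gamma$ has NMSE $\gamma T/(1+\gamma T)$ under the same exponential kernel. A normal network with the same eigenvalues therefore loses its state once $T\gg\varepsilon^{-1}$.

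In the intermediate window, the boxcar and exponential errors both tend to zero. They do so at different rates.

**Theorem 3 (Exponential against boxcar pooling).** *Let $\varepsilon\to0$ with $T\sqrt\varepsilon\to\infty$ and $T\varepsilon\le1$. For every fixed dilation of the causal exponential kernel,*

$$\mathcal R_{\exp}\lesssim T^{1/4},\qquad \mathcal R_{\rm box}\gtrsim\sqrt{T/\log T}.\tag{9}$$

Matching participation dimensions in this limit requires dilation $2/3$ (Anonymous, 2026). The exponential kernel then has mean age $2T/3$, against $T/2$ for the boxcar. It wins although its samples are older on average.

**Corollary 1 (Nearby covariance laws, opposite risks).** *Let $T=\varepsilon^{-b}$ with $1/2<b<1$, and let $h\in C_c^\infty(0,\infty)$ have unit norm. There are causal kernels $h_n$ whose mean ages converge to that of $h$, and whose laws $Y_{h_n}$ converge to $Y_h$ with all moments, such that $\mathrm{NMSE}\to0$ for every $h_n$ while $\mathrm{NMSE}\to1$ for $h$.*

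*Proof.* Normalize $h(s)+n^{-1}e^{-s}$ on $s>0$. This kernel has order one, so Theorem 1(b) applies to it. Theorem 1(a) applies to $h$ with $m$ large. The moments of $Y_h$ are fixed multiples of $\int|\widehat h|^{2p}$ (Anonymous, 2026, Corollary 1), which are continuous on $L^1\cap L^2$. The mean ages converge by dominated convergence. ∎

## 4 Proof strategy

Let $\dot z$ be the derivative of $z$ with respect to the pooling anchor. Equation (1) gives $Az=-\dot z+\eta$, where $\eta$ has identity covariance. A readout can therefore differentiate its input by a matrix multiplication, at the price of unit noise. At frequency $\sqrt\varepsilon$, the filter that produces $\dot z$ has power of order $T^{1-2m}\varepsilon^{1-m}$, and the network amplifies the relevant directions by $\varepsilon^{-2}$. This suggests the signal-to-noise ratio $\vartheta_0=T^{1-2m}\varepsilon^{-m-1}$.

Cancelling the pass band requires further differentiations, and each adds noise. Appendix C shows, in a suitable truncated form, that predicting the $j$th derivative of $z$ from $z$ costs $T_jT^{-2j}$, where

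$$T_j=T^{1-3^{-j}},\qquad T_j^3=T^2T_{j-1},\qquad (T_1\cdots T_j)^2=T^{2j}/T_j.\tag{10}$$

The corresponding signal-to-noise ratios are

$$\vartheta_j=\vartheta_0\frac{(T^2\varepsilon)^j}{T_j}=T^{-2(m-j)+3^{-j}}\varepsilon^{-(m+1-j)},\qquad \frac{\vartheta_j}{\vartheta_{j-1}}=\varepsilon T_j^2.\tag{11}$$

The hypotheses of Theorem 1(a) and (b) imply that $\min_{0\le j\le m}\vartheta_j$ tends to zero and to infinity, respectively.

Appendix A rewrites the risk as a least-squares problem on a binary tree. Appendix B solves the problem when the noise is isotropic. Appendix C proves the cascade, using a recursion on subtrees for the lower bound and explicit readouts for the upper bound. Appendix D combines these steps, and Appendix E proves Theorem 3.

## 5 Exact checks and scope

Theorem 2 can be checked at small $\vartheta$ by a separate calculation. Take $t_0=0$ and $h=\sqrt2e^{-s}$, and let $T\to\infty$ at fixed $\varepsilon$. Then $C\to A^{-1}A^{-*}$ and $\sqrt{T/2}\,K\to\Sigma A^{-*}$. By the Lyapunov equation, the explained variance is asymptotic to $(2/T)\,\tau(|A^{-*}-\Sigma|^2)$. The known value $\tau(\Sigma^2)\sim\frac3{32}\varepsilon^{-5/2}$ then gives $1-\mathrm{NMSE}\sim3/(8T\varepsilon^2)$. Expanding Eq. (6) gives the same constant: $1-\mathcal W_1(2\vartheta)\sim3\vartheta/8$.

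**Relation to earlier work.** Covariance spectra are known at zero frequency (Hu & Sompolinsky, 2022), in discrete time (Zavatone-Veth, 2026), and in the intermediate window (Anonymous, 2026). Feng (2026) proves the critical equal-time law jointly in width and gap. Each of these results describes one covariance matrix, so none determines Eq. (3). The Marchenko–Pastur factor used below is due to these authors. Lemma 3 extends it to products of differently filtered covariances.

Ganguli et al. (2008) showed that non-normality improves memory for a scalar input, and Couillet et al. (2016) computed readout errors of linear echo-state networks. Neither concerns recovery of the state from a time average. The link between a window's smoothness and its stop-band decay is classical (Harris, 1978). We know of no earlier result on the horizon, the cascade in Eq. (10), or the risks in Eqs. (7)–(9).

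**Discussion and limitations.** Near instability, the leading singularities of a kernel decide whether the state can be read out. The variance-weighted spectrum is insensitive to small changes in those singularities.

Width tends to infinity first throughout, so the results do not predict numerical errors at moderate gaps or from finite training samples. For $m\ge7/2$ we locate the transition but do not compute its profile. We also leave open the risk at $T\asymp1/\varepsilon$ for kernels with $m\le2$ and $F\ne\{0\}$. We do not claim that the logarithm in Eq. (9) is necessary.

## AI use statement

This paper was written by an AI language model. No numerical experiments or machine verification were performed.

## A The risk as a problem on a tree

Throughout, $\Omega=\sqrt\varepsilon$ and $q=\lfloor m\rfloor+1$. Limits are taken along a sequence with $\varepsilon\to0$ and $T\Omega\to\infty$, and inequalities are asserted far enough along it. Implicit constants may depend on $h$ and on parameters declared fixed. Inner products are linear in the first argument, and $\chi$ denotes an indicator.

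### A.1 Words and resolvents

Let $\mathcal F$ have an orthonormal basis $\mathbf e_u$ indexed by words in two letters $U,V$. Write $\mathbf 1$ for the vector of the empty word, and $y_u$ for the coordinates of a vector $y$. The letters also denote the isometries that prepend them, so $U^*V=0$.

We use the Fock model $c=U+V^*$, $\tau(W)=\langle W\mathbf 1,\mathbf 1\rangle$ (Voiculescu et al., 1992). The vectors $W\mathbf 1$, with $W$ a polynomial in $c$ and $c^*$, are dense in $\mathcal F$.

For $|\zeta|>g$, put $r=g/\zeta$ and $\delta=|\zeta|^2-g^2$. Since $1-rc^*=(1-rU^*)(1-rV)$,

$$X:=(\zeta-gc^*)^{-1}=\zeta^{-1}(1-rV)^{-1}(1-rU^*)^{-1}.\tag{12}$$

Let $Q=X^*X$, and let primes refer to a second value of $\zeta$. Then

$$X\mathbf 1=\frac1\zeta\sum_{b\ge0}r^bV^b\mathbf 1,\qquad Q\mathbf 1=\frac1\delta\sum_{a,b\ge0}\bar r^ar^bU^aV^b\mathbf 1,\qquad \tau(QQ')=\frac1{\delta\delta'|1-r\bar r'|^2}.\tag{13}$$

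Unless stated otherwise, $\zeta=1-i\omega$, so that $\delta=\varepsilon+\omega^2$. The resolvent identity reads

$$X_\omega=X_\nu+i(\omega-\nu)X_\omega X_\nu.\tag{14}$$

Set $C[f]=\int fQ_\omega\,d\omega/2\pi$ and $k(\omega)=\sqrt T\,\widehat h(-T\omega)$. Then $\Sigma=C[1]$, $\tau(\Sigma)=1/(2\Omega)$ and $C=C[|k|^2]$. For $t_0=0$, also $K=C[\bar k]$.

Larsen (2002) gives $\|c^n\|^2=(n+1)^{n+1}/n^n\le3(n+1)$. Summing power series yields $\|e^{-At}\|^2\le3(1+t)e^{-2(1-g)t}$ and, for $|\zeta|\le2$,

$$\|X\|\lesssim\delta^{-3/2},\qquad\|\partial_\zeta X\|\lesssim\delta^{-5/2},\qquad\|C[f]\|\le\|f\|_\infty\|\Sigma\|\lesssim\varepsilon^{-2}\|f\|_\infty.\tag{15}$$

**Finite width.** Normalized traces and norms of $*$-polynomials in a complex or real Ginibre matrix converge almost surely to their circular values (Haagerup & Thorbjørnsen, 2005; Schultz, 2005). Since $g^n\|c^n\|<1$ for some $n$, the Neumann series for $\Sigma$, $C$ and $K$ converge uniformly in large $N$. Also $C$ is bounded below, because $Q_\omega\ge\|A+i\omega\|^{-2}$. This proves the convergence stated after Eq. (3).

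**Forecast horizon.** We have $\tau\operatorname{Cov}(x_{t_0}-x_0)=\int|e^{i\omega t_0}-1|^2\delta^{-1}d\omega/2\pi\le t_0$. Replacing $t_0$ by zero therefore changes $\sqrt{\mathcal R}$ by at most $\sqrt{t_0}$. This affects none of the theorems, so we take $t_0=0$.

### A.2 Least squares

For functions of $\omega$, let $\|\cdot\|_2$ be the $L^2(d\omega/2\pi)$ norm. Let $\|\cdot\|_\mu$ be the $L^2$ norm for the probability measure $\mu=|k|^2d\omega/2\pi$, whose density is $O(T(1+T|\omega|)^{-2m})$. Expanding the square shows that

$$\mathcal R=\min_{w\in\mathcal F}\|X(\mathbf 1-kw)\|_2^2.\tag{16}$$

At the minimizer, $kXw$ is an orthogonal projection of $X\mathbf 1$. Hence

$$\|Xw\|_\mu^2\le\frac1{2\Omega},\qquad 1-\mathrm{NMSE}=2\Omega\int k\,\langle w,Q_\omega\mathbf 1\rangle\frac{d\omega}{2\pi}.\tag{17}$$

Define the signal band $B=\{\Omega/R\le|\omega|\le R\Omega\}$ and the pass band $I_0=\{|\omega|\le\sqrt{\Omega/T}\}$. For fixed $R$ they are eventually disjoint, and

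$$2\Omega\|\chi_{B^c}X\mathbf 1\|_2^2\le2/R,\qquad\mu(I_0)\to1,\qquad\Omega\|\chi_{I_0}X\mathbf 1\|_2^2\to0.\tag{18}$$

For an $\mathcal F$-valued function $y$ of $\omega$, define

$$\mathcal N(y)=\min_{w\in\mathcal F}\|X(y-w)\|_\mu.$$

This is a Hilbert seminorm that vanishes on constants. For scalar $\varphi$, write $\mathcal N(\varphi)=\mathcal N(\varphi\mathbf 1)$. Taking $w=0$ gives $\mathcal N(\varphi)\le\|\varphi\|_\mu/\Omega$.

A *run* of a word is a maximal block of letters $U$.

**Lemma 1 (Subtrees and commutation).**

*(i) If $u$ is empty or begins with $V$, then $\mathcal N(\varphi\mathbf e_u)\le\mathcal N(\varphi)$.*

*(ii) If $y$ is supported on words that begin with $U$ and have at most $p$ runs, then $\mathcal N(Vy)^2\le p\sum_u\mathcal N(y_u)^2$.*

*(iii) Let $\Theta$ be analytic near the closed unit disc, and put $\Theta[\lambda,r]=(\Theta(\lambda)-\Theta(r))/(\lambda-r)$. For $w\in\mathcal F$ and $y=U\Theta[U,r]w$,*

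$$X\Theta(U)w=\Theta(r)Xw+\zeta^{-1}y+XV(ry).\tag{19}$$

*Proof.* For $u$ as in (i), the isometry $J_u:\mathbf e_v\mapsto\mathbf e_{vu}$ commutes with $U^*$ and $V$, and hence with $X$. Applying it to the minimizer for $\varphi$ proves (i).

For distinct words $u$ that begin with $U$ and have equally many runs, no word $Vu$ is a suffix of another. The ranges of the maps $J_{Vu}$ are therefore orthogonal, and the squared costs add. The triangle and Cauchy–Schwarz inequalities over the $p$ run counts give (ii).

Equation (12) gives $XU=rX+(\zeta^{-1}+rXV)U$. Induction proves (iii) for monomials, and the power series of $\Theta$ gives the general case. ∎

## B Readout under isotropic noise

Let $M$ have the aspect-one Marchenko–Pastur law, so that $\mathbb E(1+sM/2)^{-1}=2/(1+\sqrt{1+2s})$. The first lemma is the critical law of Zavatone-Veth (2026). We include a short proof.

**Lemma 2 (Discrete-time law).** *Let $Z=\sum_{a\ge0}\gamma^ac^ac^{*a}$. As $\gamma\uparrow1$, $\tau(Z^p)\sim(1-\gamma)^{1-2p}\,\mathbb E(M/2)^{p-1}$ for each $p\ge1$.*

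*Proof.* For $t>0$, put $G=(1+tZ)^{-1}$, $u_j=t\gamma^j\tau(c^{*j}Gc^j)$ and $s_j=\sum_{a\ge j}u_a$.

Circular integration by parts states that $\tau(cW)=(\tau\otimes\tau)(\partial_{c^*}W)$, where $\partial_{c^*}$ splits a word at each letter $c^*$ (Mingo & Speicher, 2017). Apply it to $W=c^{*j}Gc^{j-1}$. Rotation invariance gives $\tau(c^{*b}Gc^a)=0$ for $a\ne b$, and we obtain

$$u_j=\gamma u_{j-1}(1-s_j).$$

The series involved converge absolutely for small $t$, and the identity extends to all $t>0$ by analyticity. Summing over $j\ge1$ gives

$$t(1-s_0)=u_0=(1-\gamma)s_0+\tfrac\gamma2\Big(s_0^2-\sum_ju_j^2\Big).$$

Since $0\le u_j\le t\gamma^j$, we have $\sum u_j^2\le ts_0$ and $s_0\le t/(1-\gamma)$. With $t=s(1-\gamma)^2$, it follows that $s_0/(1-\gamma)\to\sqrt{1+2s}-1$.

Now $s_0=\tau(tZG)$, so the size-biased spectral law of $(1-\gamma)^2Z$ converges to the law of $M/2$. Its support lies in $[0,3]$, so the moments converge too. ∎

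Put $S[f]=\varepsilon^2C[f]$, $\tau_*=2\Omega^{-3}\tau$ and $\Delta=1+v^2$. A uniformly bounded sequence of functions $f$ is *slowly varying* if, for almost every $v$ and every $H$,

$$\sup_{|x|\le H}|f(\Omega v+\varepsilon x)-f(\Omega v)|\to0.$$

**Lemma 3 (Joint law).** *For slowly varying $f_1,\dots,f_p$,*

$$\tau_*(S[f_1]\cdots S[f_p])=\int(f_1\cdots f_p)(\Omega v)\ \mathbb E\Big(\frac M{2\Delta^2}\Big)^{p-1}\frac{dv}{\pi\Delta}+o(1).\tag{20}$$

*If $f$ is slowly varying and $|D|\varepsilon\to\infty$, then $S[fe^{iD\omega}]\to0$ in $L^2(\tau_*)$.*

*Proof.* The case $p=1$ follows from $\tau(Q_\omega)=1/\delta$, so let $p\ge2$. We have $\|S[f]\|\lesssim\|f\|_\infty$ and $\tau_*|S[f]|\le\int|f(\Omega v)|\,dv/(\pi\Delta)$. We may therefore restrict all functions to $B$ and let $R\to\infty$ at the end.

Fix a large $H$, adjusted by $o(1)$ so that $n=2\pi/(H\varepsilon)$ is an integer. Divide $B$ into cells $J$ of length $H\varepsilon$, discarding incomplete cells. By slow variation, we may take each $f_i$ constant on cells. Write $S_J=S[\chi_J]$.

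*Separating the cells.* The operator matrix $\mathcal G=(S_J^{1/2}S_{J'}^{1/2})$ has norm $\|\sum_JS_J\|\lesssim1$. Regarding each $f_i$ as a diagonal matrix,

$$\tau(S[f_1]\cdots S[f_p])=(\operatorname{Tr}\otimes\tau)(f_1\mathcal G\cdots f_p\mathcal G).$$

Split $\mathcal G$ into its diagonal and off-diagonal parts. Terms with exactly one off-diagonal factor have zero trace. Terms with two or more are bounded by a constant times the squared $L^2$ norm of that factor. Thus

$$\tau(S[f_1]\cdots S[f_p])=\sum_J(f_1\cdots f_p)(J)\,\tau(S_J^p)+O\Big(\sum_{J\ne J'}\tau(S_JS_{J'})\Big).\tag{21}$$

By Eq. (13), $\varepsilon^4\tau(Q_\omega Q_\nu)\lesssim\varepsilon^2/(\varepsilon^2+(\omega-\nu)^2)$. The error is therefore $O(\varepsilon^2\log H)$ per cell.

*Evaluating one cell.* Let $J$ have center $\omega_J=\Omega v$, and put $\zeta_J=1-i\omega_J$. Define $\widetilde S_J$ by replacing $\zeta=1-i\omega$ with $\zeta_Je^{-i(\omega-\omega_J)}$ in $S_J$. This moves $\zeta$ by $o(\varepsilon)$, so $\|S_J-\widetilde S_J\|\to0$ by Eq. (15). Both operators are positive with trace $O(H\varepsilon^2)$. Hence $\tau(S_J^p)=\tau(\widetilde S_J^p)+o(\varepsilon^2)$, uniformly in $J$.

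The $n$ rotated copies of $\widetilde S_J$ around the circle have the same distribution. Their sum is $\varepsilon^2|\zeta_J|^{-2}Z$ with $\gamma=g^2/|\zeta_J|^2$, so that $1-\gamma\sim\varepsilon\Delta$. Equation (21) and its error bound apply equally to these copies. Lemma 2 then gives

$$\tau(S_J^p)=\frac{H\varepsilon^2}{2\pi}\Delta^{1-2p}\,\mathbb E(M/2)^{p-1}+O(\varepsilon^2\log H).$$

Summing over cells proves Eq. (20) with error $O(H^{-1}\log H)+o(1)$. Let $H\to\infty$.

*Oscillating filters.* Write the squared $L^2(\tau_*)$ norm as a double integral using Eq. (13), and substitute $\omega=\Omega v$, $\nu=\omega+\varepsilon x$. By dominated convergence, the integrand differs by $o(1)$ in $L^1(dv\,dx)$ from a constant times

$$|f(\Omega v)|^2\Delta^{-2}(\Delta^2+x^2)^{-1}e^{-iD\varepsilon x}.$$

The integral over $x$ is $O(e^{-|D|\varepsilon})$. ∎

For bounded $f$, consider the ridge problem

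$$\mathcal D(f)=\min_w2\Omega\big\{\|X(\mathbf 1-fw)\|_2^2+\varepsilon^{-2}\|w\|^2\big\}=1-\tau_*\big(S[f](1+S[|f|^2])^{-1}S[\bar f]\big).\tag{22}$$

Let $\widetilde P(u)=P(-u)$ for $u<0$ and $\widetilde P(u)=\overline{P(u)}$ for $u>0$. Equation (4) gives, locally uniformly in $v\ne0$,

$$k(\Omega v)=\Omega\sqrt{\vartheta_0}\,|v|^{-m}\{\widetilde P(T\Omega v)+o(1)\}.\tag{23}$$

For a function $s(v)\ge0$, put $\mathcal W[s]=\frac2\pi\int(\Delta+\sqrt{\Delta^2+2s(v)})^{-1}dv$.

**Lemma 4 (Ridge law).** *Let $f$ be uniformly bounded, with $f(\Omega v)=\phi(v)\widetilde P(T\Omega v)+o(1)$ locally uniformly in $v\ne0$, where $\phi$ is bounded and piecewise continuous.*

*(i) If $T\varepsilon\to0$ or $F=\{0\}$, then $\mathcal D(f)\to\operatorname{Av}_u\mathcal W[\,|P(u)|^2|\phi|^2]$.*

*(ii) If $T\varepsilon\to\infty$, then $1-\mathcal D(f)\to|\alpha_0|^2\|\alpha\|^{-2}(1-\mathcal W[\,\|\alpha\|^2|\phi|^2])$.*

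*(iii) The minimum in Eq. (22) is attained to any fixed accuracy by vectors supported on words with a bounded number of runs.*

*Proof.* The minimizer is $(1+S[|f|^2])^{-1}S[\bar f]\mathbf 1$. The operators are uniformly bounded, so we may replace the inverse by a fixed polynomial at an arbitrarily small cost. By Eq. (12), each factor $Q_\omega$ adds at most one run. This proves (iii).

In case (i), $f$ is slowly varying. Equation (20) and polynomial approximation give $\mathcal D(f)=\mathcal W[\,|f(\Omega\,\cdot)|^2]+o(1)$. Since $T\Omega\to\infty$, the almost periodic factor averages out.

In case (ii), expand $\widetilde P$ and $|\widetilde P|^2$ in exponentials on each half-line. By Lemma 3, all terms with nonzero frequency vanish in $L^2(\tau_*)$. The constant terms have moduli $|\alpha_0|$ and $\|\alpha\|^2$. Apply Eq. (20) to what remains. ∎

## C The cascade of time scales

### C.1 Lower bound

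Choose a compact interval of positive length on which $\widehat h(-u)$ does not vanish, and let $I$ be its dilation by $1/T$. Then $I\subset[-H/T,H/T]$ for a fixed $H$. Let $\|\cdot\|_I$ be the $L^2$ norm for the uniform probability measure on $I$, so that $\|\cdot\|_I\lesssim\|\cdot\|_\mu$.

Let $d_j(\varphi)$ be the distance in this norm from $\varphi$ to the polynomials of degree less than $j$, with $d_0=\|\cdot\|_I$. For $j\ge1$, the seminorm $d_j$ vanishes on constants and satisfies $d_j(\omega\varphi)\le(H/T)\,d_{j-1}(\varphi)$.

Let $\kappa_j\in[0,1/\varepsilon]$ be the largest constant such that

$$\|X(\varphi\mathbf 1-w)\|_I^2\ge\kappa_j\,d_j(\varphi)^2\qquad\text{for all }\varphi\in L^2(I),\ w\in\mathcal F.$$

Let $\xi=X(\varphi\mathbf 1-w)$, and let $u$ be any word. Restrict the equation $(\zeta-gU^*-gV)\xi=\varphi\mathbf 1-w$ to the words ending in $Vu$. This gives $J_{Vu}^*\xi=X(g\xi_u\mathbf 1-J_{Vu}^*w)$, and therefore

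$$\|J_{Vu}^*\xi\|_I^2\ge g^2\kappa_j\,d_j(\xi_u)^2.\tag{24}$$

**Proposition 1 (Lower cascade).** *For fixed $j\ge0$, if $\varepsilon T_j\to0$, then $1+\kappa_j\gtrsim T_j$.*

*Proof.* The case $j=0$ is trivial. Let $j\ge1$, and assume the claim for $j-1$. Put $b_a=d_j(\xi_{U^a})$, $b'_a=d_{j-1}(\xi_{U^a})$ and

$$E=\sum_{a\ge1}\big(\|\xi_{U^a}\|_I^2+\|J_{VU^a}^*\xi\|_I^2\big).$$

By Eq. (24), $2E$ is at least $(1+\kappa_j)\sum_{a\ge1}b_a^2$, and also at least $(1+\kappa_{j-1})\sum_{a\ge1}b_a'^2$.

For $a\ge1$, the function $\zeta\xi_{U^a}-g\xi_{U^{a+1}}$ is constant in $\omega$. Hence $b_a\le b_{a+1}+(H/T)b_a'$, and so $b_a^2-b_{a+1}^2\le2(H/T)b_ab_a'$. Summing over $a\ge1$ and applying Cauchy–Schwarz gives

$$Db_1^2\le E,\qquad D=\frac T{4H}\sqrt{(1+\kappa_j)(1+\kappa_{j-1})}.$$

Every word either equals some $U^a$ or ends in exactly one $VU^a$, with $a\ge0$. Thus

$$\|\xi\|_I^2\ge(\tfrac12+g^2\kappa_j)b_0^2+\tfrac12\|\xi_\emptyset\|_I^2+Db_1^2.$$

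At the empty word, $\varphi-\zeta\xi_\emptyset+g\xi_U$ is constant. So $d_j(\varphi)\le b_0+(H/T)\|\xi_\emptyset\|_I+b_1$. Cauchy–Schwarz and the maximality of $\kappa_j$ now give $\kappa_j>0$ and

$$\frac1{\kappa_j}\le\frac1{\frac12+g^2\kappa_j}+\frac{2H^2}{T^2}+\frac1D.$$

In particular, $\kappa_j\ge1/3$ eventually.

We may assume $\kappa_j\le T_j$. Then $\frac12+g^2\kappa_j\ge\kappa_j+\frac14$ and $T^{-2}=o(\kappa_j^{-2})$. The last display therefore implies

$$\kappa_j^2\gtrsim D\gtrsim T\sqrt{\kappa_jT_{j-1}}.$$

Hence $\kappa_j^3\gtrsim T^2T_{j-1}=T_j^3$. ∎

### C.2 Upper bound

Call $\varphi$ *$L$-smooth* if $\sup_\omega|\varphi^{(i)}|\le L^i$ for $0\le i\le q$. Let $\Gamma$ be the supremum of $\mathcal N(\varphi)^2$ over $\Omega^{-1}$-smooth functions.

**Proposition 2 (Upper cascade).** *If $\vartheta_0\gtrsim1$, then*

$$\Gamma\lesssim(1+\Omega\vartheta_0)\max_{0\le j<q}\frac{\vartheta_0}{\vartheta_j}.$$

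*If also $\Omega\vartheta_0\to0$ and $\Omega T_1\to\infty$, then $\Gamma\to0$.*

*Proof.* Fix $H\ge1$. Constants in this proof do not depend on $H$. Put

$$L_*=H/\Omega,\qquad\rho=H^q\sqrt{\Omega\vartheta_0},\qquad n_i=\mathcal N(\omega^i\chi_{|\omega|\le\Omega}).$$

All sums over $i$ are restricted to $1\le i<q$.

*Step 1: Taylor expansion.* Let $\varphi$ be $L$-smooth with $L\le L_*$, and write

$$\varphi=\varphi(0)+\sum_i\frac{\varphi^{(i)}(0)}{i!}\,\omega^i\chi_{|\omega|\le\Omega}+\varphi_{\rm rem}.\tag{25}$$

The remainder is at most $(L|\omega|)^q$ for $|\omega|\le\Omega$, and at most $2$ elsewhere. Hence $\|\varphi_{\rm rem}\|_\mu^2\lesssim H^{2q}(T\Omega)^{1-2m}=\varepsilon\rho^2$. It follows that $\mathcal N(\varphi_{\rm rem})\lesssim\rho$ and

$$\mathcal N(\varphi)\lesssim\rho+\sum_iL^in_i.$$

Terms whose Taylor coefficient vanishes can be omitted from the sum.

*Step 2: one inequality at every scale.* Fix $1\le j<q$ and integers $1\le L\le L'\le L_*$. Define

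$$\Phi(\lambda)=\Big(1-\frac1L\sum_{a=1}^L(\lambda/g)^a\Big)^j,\qquad w=\frac1{L'}\sum_{b<L'}g^bV^b\mathbf 1.$$

Since $\varepsilon L_*\to0$, all powers of $g$ that occur are $1+o(1)$. A polynomial in $\zeta^{-1}$ of degree $O(L)$, with coefficients bounded in $\ell^1$, is a bounded multiple of an $L$-smooth function. This applies to $\Phi(r)$, whose Taylor series begins with $(-i\omega(L+1)/2)^j$. Equation (25) gives

$$L^jn_j\lesssim\mathcal N(\Phi(r))+\rho+\sum_{i>j}L^in_i.$$

To bound $\mathcal N(\Phi(r))$, multiply the following identity by $\Phi(r)$ and estimate its three terms:

$$\mathbf 1=\frac1{L'}\sum_{b<L'}(\mathbf 1-r^bV^b\mathbf 1)+\frac1{L'}\sum_{b<L'}(r^b-g^b)V^b\mathbf 1+w.$$

For the first term, $X(\mathbf 1-r^bV^b\mathbf 1)=\zeta^{-1}\sum_{a<b}r^aV^a\mathbf 1$. Its contribution is therefore at most $\sqrt{L'}\,\|\Phi(r)\|_\mu$. From $|\Phi(r)|\lesssim\min(1,L|\omega|)^j$ we get

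$$L\|\Phi(r)\|_\mu^2\lesssim L(L/T)^{2j}+L(L/T)^{2m-1}\log T\lesssim L(L/T)^{2j}+\rho^2.$$

The last step uses $\Omega\log T\to0$, which follows from $\vartheta_0\gtrsim1$.

For the second term, $\Phi(r)(r^b-g^b)$ is a bounded multiple of an $L'$-smooth function and vanishes to order $j+1$ at zero. By Lemma 1(i), the contribution is $O(\rho+\sum_{i>j}L'^in_i)$.

For the third term, Eq. (19) gives $\mathcal N(\Phi(r)w)\le\|y\|_\mu+\mathcal N(V(ry))$, where $y=U\Phi[U,r]w$. This vector is supported on the $jLL'$ words $U^aV^b$ with $1\le a\le jL$ and $b<L'$. Each coordinate of $y$ and of $ry$ is $O(1/L')$ times an $L$-smooth function. By Lemma 1(ii), the contribution is

$$O\Big(\sqrt{L/L'}\,\big(1+\rho+\textstyle\sum_iL^in_i\big)\Big).$$

Take $L'=K_0L$, with the integer $K_0$ large enough to absorb the term $i=j$ into the left side. After rounding, we obtain a constant $C_0$ such that, for all real $1\le L\le L_*/K_0$,

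$$L^jn_j\le C_0\Big\{1+\rho+L^{1/2}(L/T)^j+\sum_{i\ne j}L^in_i\Big\}.\tag{26}$$

*Step 3: solving the inequalities.* Let $K_1\ge\max(K_0,2qC_0)$, and put

$$L_i=K_1^{2(i-q)}\min(T_i,L_*),\qquad\bar n_i=(L_1\cdots L_i)^{-1}.$$

Let $j$ attain $\Lambda=\max_in_i/\bar n_i$, and take $L=K_1L_j$ in Eq. (26). Then $L/L_i\ge K_1$ for $i\le j$, and $L/L_i\le1/K_1$ for $i>j$. Consequently $L^j\bar n_j\ge1$, and $L^i\bar n_i\le L^j\bar n_j/K_1$ for $i\ne j$. Dividing by $L^j\bar n_j$ gives

$$\Lambda\le C_0\{1+\rho+L^{1/2}T^{-j}L_1\cdots L_j\}+\Lambda/2.$$

The last term in braces is at most $T_j^{1/2}T^{-j}T_1\cdots T_j$, which equals one by Eq. (10). Hence $\Lambda\lesssim1+\rho$, and for every $1\le j<q$,

$$L_*^jn_j\lesssim(1+\rho)\prod_{i\le j}\max(1,L_*/T_i).$$

For the first claim, take $H=1$ and apply Step 1. The scales $T_i$ increase, and $\prod_{i\le j}(\Omega T_i)^{-2}=\vartheta_0/\vartheta_j$ by Eq. (11).

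Under the additional hypotheses, $\rho\to0$ and eventually $L_*\le T_1$. Then $\Omega^{-j}n_j\lesssim1/H$, so $\limsup\Gamma^{1/2}\lesssim1/H$. Let $H\to\infty$. ∎

## D Proofs of Theorems 1 and 2

### D.1 Beyond the horizon

Assume $\min_{j<q}\vartheta_j\to0$, and pass to a subsequence on which one index $j$ attains the minimum. Equation (11) gives $\Omega T_j\le1$, which also holds trivially if $j=0$. Proposition 1 therefore applies.

Fix $R$, let $w$ minimize Eq. (16), and put $\xi=Xw$. By Eq. (17), $\|\xi\|_I\lesssim\Omega^{-1/2}$. Let $\ell$ be the normalized Legendre polynomial of degree $j$ on $I$. With $\mathbb E_\nu$ denoting the uniform average over $I$, define

$$y=\mathbb E_\nu[\ell(\nu)X_\nu w],\qquad\widetilde\ell(\omega)=\mathbb E_\nu\frac{\ell(\nu)}{\omega-\nu}.$$

Expanding in $\nu/\omega$ shows that $|\widetilde\ell|\asymp\Omega^{-1}(T\Omega)^{-j}$ on $B$. Thus $f=k\chi_B/\widetilde\ell$ satisfies $\|f\|_\infty\lesssim\varepsilon\sqrt{\vartheta_jT_j}$.

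Equation (14) gives

$$\langle w,Q_\omega\mathbf 1\rangle=\langle X_\nu w,X_\omega\mathbf 1\rangle+i(\omega-\nu)\langle X_\nu w,Q_\omega\mathbf 1\rangle.$$

Multiply by $f(\omega)\ell(\nu)/(\omega-\nu)$, average over $\nu$, and integrate over $\omega$. The result is

$$\int_Bk\,\langle w,Q_\omega\mathbf 1\rangle\frac{d\omega}{2\pi}=i\langle y,C[\bar f]\mathbf 1\rangle+O\big(\Omega^{-1}\|f\|_\infty\|\xi\|_I\big).\tag{27}$$

By Eq. (13), $C[\bar f]\mathbf 1$ is supported on the words $U^aV^b$. Its norm is at most $\|f\|_\infty\tau(\Sigma^2)^{1/2}\lesssim\|f\|_\infty\Omega^{-5/2}$. Its part with $a=0$ has norm $\lesssim\|f\|_\infty\int_B\delta^{-3/2}d\omega\lesssim\|f\|_\infty\Omega^{-2}$.

We have $|y_u|\le d_j(\xi_u)$, and in particular $\|y\|\le\|\xi\|_I$. For $u=U^aV^b$ with $a\ge1$, consider the set consisting of $u$ and all words ending in $Vu$. These sets are disjoint. Equation (24) and Proposition 1 therefore give

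$$\sum_{a\ge1,\,b\ge0}|y_{U^aV^b}|^2\lesssim\|\xi\|_I^2/T_j.$$

Since $\Omega T_j\le1$, the modulus of Eq. (27) is at most a constant times

$$\|f\|_\infty\|\xi\|_I\big(\Omega^{-5/2}T_j^{-1/2}+\Omega^{-2}\big)\lesssim\sqrt{\vartheta_j}/\Omega.$$

Equations (17) and (18) now give $\limsup(1-\mathrm{NMSE})\le\sqrt{2/R}$. Letting $R\to\infty$ proves Theorem 1(a). ∎

### D.2 Construction of the readout

Fix $s>0$ and $0<\eta\le1$, and put $\sigma=\eta\Omega$. Define

$$\Theta(\lambda)=(g-\lambda)\Big(\frac{g-\lambda}{1+\sigma-\lambda}\Big)^q,\qquad f=\frac{s\,k\,\Theta(r)}{\varepsilon\sqrt{\vartheta_0}}.$$

Eventually $1-g\le\sigma$. On the closed unit disc we then have $|\Theta(\lambda)|\le|g-\lambda|$ and $|\Theta^{(i+1)}|\lesssim\sigma^{-i}$ for $0\le i\le q$. Since $g-r=-ig\omega/\zeta$,

$$|f(\Omega v)|\lesssim|v|^{1-m}\min(1,|v|/\eta)^q.\tag{28}$$

So $f$ is uniformly bounded. By Eq. (23), Lemma 4 applies with

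$$|\phi(v)|^2=s^2|v|^{2-2m}\Big(\frac{v^2}{\eta^2+v^2}\Big)^q.$$

Let $w_1$ attain $\mathcal D(f)$ to a small fixed accuracy with a bounded number of runs. Put

$$w_0=\frac{s\,w_1}{\varepsilon\sqrt{\vartheta_0}},\qquad y=U\Theta[U,r]w_0.$$

Then $\|w_0\|^2=s^2\vartheta_0^{-1}\varepsilon^{-2}\|w_1\|^2\lesssim1/(\Omega\vartheta_0)$. In Eq. (16), use $w=\Theta(U)w_0-w'$, where $w'$ attains $\mathcal N(V(ry))$. Equation (19) gives

$$\sqrt{\mathcal R}\le\|X(\mathbf 1-fw_1)-k\zeta^{-1}y\|_2+\mathcal N(V(ry)).\tag{29}$$

To estimate $y$, identify $\mathcal F$ with the Hardy space of $\ker U^*$-valued functions, on which $U$ acts as multiplication by $\lambda$. For any continuous Hilbert seminorm $\mathsf n$ on $L^2(\mu)$, Plancherel's identity gives

$$\sum_u\mathsf n(y_u)^2\le\|w_0\|^2\sup_{|\lambda|=1}\mathsf n(\Theta[\lambda,r])^2.$$

We have $\Theta[\lambda,r]=\int_0^1\Theta'(t\lambda+(1-t)r)\,dt$. This function of $\omega$, and its product with $r$, are thus bounded multiples of $\Omega^{-1}$-smooth functions, uniformly in $\lambda$. Its modulus is at most one at $\omega=0$, and hence at most $1+o(1)$ on $I_0$. With Lemma 1(ii) and Eq. (18), we obtain

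$$\mathcal N(V(ry))\lesssim\sqrt\Gamma\,\|w_0\|,\qquad\|y\|_\mu\le(1+o(1))\|w_0\|,\qquad\|\chi_{I_0^c}y\|_\mu=o(\|w_0\|).\tag{30}$$

### D.3 Before the horizon

Under the hypotheses of Theorem 1(b), $\vartheta_j\to\infty$ for every $j<q$. Moreover $\Omega\vartheta_0/\vartheta_j$ equals $\Omega$ for $j=0$, and is at most $(T\Omega)^{1-2j}$ for $j\ge1$. Proposition 2 therefore gives $\Gamma=o(\vartheta_0)$.

By Eq. (30), both terms involving $y$ in Eq. (29) are $o(\Omega^{-1/2})$. Lemma 4(i) gives

$$\limsup\mathrm{NMSE}\le\operatorname{Av}_u\mathcal W[\,|P(u)|^2|\phi|^2].$$

By the Kronecker–Weyl theorem, $P(u)$ is distributed as a nonzero trigonometric polynomial on a torus, so its law has no atom at zero. The right side thus tends to zero as $s\to\infty$. This proves Theorem 1(b).

For the ridge statement, note that $\|X_\omega w\|\ge\|w\|/4$ on $I_0$. By Eq. (18), the minimizer of Eq. (16) satisfies $\|w\|^2\lesssim\mathcal R+o(1/\Omega)$. A fixed penalty therefore costs $o(1/\Omega)$ in case (b). In case (a), a penalty cannot lower the error, and the ridge error never exceeds that of the zero readout. ∎

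### D.4 At the horizon

Under the hypotheses of Theorem 2, $T\asymp\varepsilon^{-(m+1)/(2m-1)}$. Hence $T\varepsilon\to0$ for $m>2$, and $T\varepsilon\to\infty$ for $m<2$. The condition $m<7/2$ gives $\Omega T_1\to\infty$, so $\Gamma\to0$ by Proposition 2.

*Upper bound.* Take $s^2=\vartheta$ in Section D.2. The last term of Eq. (29) is $o(\Omega^{-1/2})$.

The part of $X(\mathbf 1-fw_1)$ on $I_0$ has norm $o(\Omega^{-1/2})$, by Eqs. (15), (18) and (28). So does the part of $k\zeta^{-1}y$ outside $I_0$, by Eq. (30). These two terms are therefore asymptotically orthogonal, and

$$\mathrm{NMSE}\le2\Omega\{\|X(\mathbf 1-fw_1)\|_2^2+\varepsilon^{-2}\|w_1\|^2\}+o(1).$$

Thus $\limsup\mathrm{NMSE}\le\lim\mathcal D(f)$. Lemma 4 and the limit $\eta\to0$ give the values in Eqs. (7) and (8).

*Lower bound.* Fix $R$, and let $w$ minimize Eq. (16). By Eqs. (17) and (18), there is $\nu\in I_0$ such that $y=X_\nu w$ satisfies

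$$\|y\|^2\le\|\chi_{I_0}X(\mathbf 1-kw)\|_2^2+o(1/\Omega).$$

Put $f=i(\omega-\nu)k\chi_B/\varepsilon$. On $B$, Eq. (14) gives $X(\mathbf 1-kw)=X(\mathbf 1-\varepsilon fy)-ky$. The last term has squared norm $\mu(B)\|y\|^2=o(1/\Omega)$.

Add the contributions of $I_0$ and $B$, and use $\varepsilon y$ as a competitor in Eq. (22). This gives

$$\mathrm{NMSE}\ge\mathcal D(f)-2/R-o(1).$$

Lemma 4 applies with $|\phi|^2=\vartheta|v|^{2-2m}\chi_{1/R\le|v|\le R}$. Letting $R\to\infty$ gives the same values and proves Theorem 2. ∎

## E Proof of Theorem 3

### E.1 Exponential pooling

Let the kernel have time constant $T'\asymp T$. Put $\eta=\int_{-\infty}^0e^{t/T'}dB_t$, whose covariance is $T'/2$ times the identity. Integration by parts in Eq. (1) gives

$$x_0-\eta=\sqrt{T'/2}\,(1/T'-A)z.$$

So $x_0-\eta$ is a linear function of $z$.

We work with a complex Ginibre matrix $G_N$ and then let $N\to\infty$. Put $\theta=T^{-1/2}$. Let $\Pi$ be the orthogonal projection onto the invariant subspace belonging to eigenvalues with real part above $1-\theta$. The readout $\Pi(x_0-\eta)$ has risk

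$$N^{-1}\operatorname{Tr}\{(1-\Pi)\Sigma\}+\tfrac12T'N^{-1}\operatorname{Tr}\Pi.$$

By the circular law, the limit of the second term is $O(T\theta^{3/2})=O(T^{1/4})$.

Choose a Schur basis in which these eigenvalues come first. The component $(1-\Pi)x_t$ evolves autonomously under the lower triangular block of coordinates; call the corresponding upper triangular matrix $G'$. Given the eigenvalues, the entries above the diagonal are independent centered complex Gaussians of variance $1/N$ (Hough et al., 2009).

Adding one column at a time, as in Chalker & Mehlig (1998), gives

$$1+\frac{g^2}N\,\mathbb E\big[\|(\zeta-gG')^{-1}\|_F^2\ \big|\ \text{eigenvalues}\big]=\prod_{\Re\lambda_i\le1-\theta}\Big(1+\frac1{N|\zeta/g-\lambda_i|^2}\Big).$$

The logarithm of the product tends to $\pi^{-1}\int|\zeta/g-\lambda|^{-2}d^2\lambda$, taken over $\{|\lambda|\le1,\ \Re\lambda\le1-\theta\}$.

Enlarging this domain to the unit disc bounds the integral by $\log(|\zeta|^2/\delta)$. For $|\omega|\le1$, enlarging it to a half-annulus about $\zeta/g$ gives the bound $\log(4/\theta)$. The limiting normalized squared norm of the resolvent is thus $O(\min(\theta^{-1},\omega^{-2}))$.

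At fixed $\theta$, the product is bounded uniformly in $N$ and $\omega$. It is $1+O(\omega^{-2})$ at large $\omega$ once the spectral radius is at most two. Dominated convergence in $\omega$ now bounds the limiting conditional mean of the first term of the risk by $O(\theta^{-1/2})=O(T^{1/4})$. The optimal finite-width risk converges to the constant $\mathcal R_{\exp}$, so $\mathcal R_{\exp}\lesssim T^{1/4}$.

### E.2 Boxcar pooling

Here $k=T^{-1/2}(e^{i\omega T}-1)/(i\omega)$. Put $\sigma=H\sqrt{\log T/T}$ with $H$ a large constant, so that $\sigma\ge\Omega$. Let $\phi(\omega)=\phi_0(\omega/\sigma)$, where $\phi_0\ge0$ is a nonzero smooth function supported in $[1,2]$. Set

$$f=(1+e^{i\omega T})\phi,\qquad\text{so that}\qquad\bar kf=2T^{-1/2}\phi\,\frac{\sin\omega T}\omega.$$

For the minimizer $w$ of Eq. (16), Cauchy–Schwarz gives

$$\sqrt{\mathcal R}\,\|fX\mathbf 1\|_2\ge\Big|\int\frac{\bar f}\delta\,\frac{d\omega}{2\pi}\Big|-\|w\|\,\|C[\bar kf]\mathbf 1\|.\tag{31}$$

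Since $T\sigma\to\infty$, the integral has order $1/\sigma$. Also $\|fX\mathbf 1\|_2^2\lesssim1/\sigma$. Equation (17) and the bound $\|X_\omega w\|\ge\|w\|/4$ on $I_0$ give $\|w\|^2\lesssim1/\Omega\le T$.

By Eq. (13), the coordinate of $C[\bar kf]\mathbf 1$ at $U^aV^b$ is a combination of the two integrals

$$T^{-1/2}\int\frac\phi{\omega\delta}\,|r|^{a+b}\,e^{i\{\pm\omega T+(b-a)\arctan\omega\}}\,d\omega.$$

For $a+b\ge T/2$, use $|r|^{a+b}\le e^{-\sigma^2(a+b)/4}$. These coordinates have total norm $O(T^{-10})$ if $H$ is large.

For $a+b<T/2$, the phase has derivative at least $T/2$ in modulus, and its higher derivatives are $O(T)$. Each derivative of the amplitude costs a factor $O(T\sigma)$. Each integration by parts therefore gains a factor $O(\sigma)$. After sufficiently many, these coordinates also have total norm $O(T^{-10})$.

The last term of Eq. (31) is thus negligible, and $\mathcal R_{\rm box}\gtrsim1/\sigma\asymp\sqrt{T/\log T}$. ∎
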